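# The Log-determinant as a Lower Bound for Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-determinant relaxation bounds the log-partition function of an Ising model from above, after 1/3 is added to the variance of each spin. We ask what the log-determinant measures when this term is removed. For every ferromagnet with nonnegative fields, on any graph and at any temperature, we prove that it gives a *lower* bound. This remains true when each spin is credited with its exact binary entropy. Consequently, the adaptive TAP (expectation consistent) approximation never overestimates the partition function of such a model, and the multi-information of the model is at most that of the Gaussian vector with the same covariance. The optimum lies in the marginal polytope, so cutting planes are never needed. The lower bound and the redundancy of the cuts each characterize the sign patterns without frustrated cycles. The proof rests on a quantitative form of the Lee–Yang theorem.

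## 1 Introduction

Gaussian formulas are widely applied to binary data, because a determinant is easy to compute and a partition function is not. Wainwright and Jordan [18] gave this practice a rigorous basis. They add uniform noise to each spin, which raises its variance by 1/3, and then use the maximum entropy property of the Gaussian. The result is an upper bound on the log-partition function. Banerjee et al. [1] used this bound as a surrogate likelihood. Kolar and Xing [6] combined the surrogate with the cutting planes of Sontag and Jaakkola [16], and observed that the cuts are inactive on some models and necessary on others.

We study the same two objects, the log-determinant and the cuts, with the 1/3 removed. The maximum entropy argument is then lost. Does the log-determinant still bound anything, and are the cuts still needed?

Let $X\in\{-1,1\}^p$ follow an Ising model with nonnegative couplings and fields. Our answer to the first question contains the inequality

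$$
\sum_{v=1}^p H(X_v)-H(X)\;\le\;-\tfrac12\log\det\operatorname{Corr}(X). \tag{1}
$$

The left side is the multi-information of $X$. The right side is the multi-information of a Gaussian vector with the same covariance. There is no error term, and no assumption on the degrees or the temperature. The direction is not the one that maximum entropy suggests, since a continuous vector with Gaussian marginals satisfies the reverse inequality. Nor does (1) hold for general binary vectors: three uniform signs conditioned on their product violate it.

We derive (1) from a variational lower bound on the log-partition function (Theorem 5). The functional in that bound is the adaptive TAP, or expectation consistent, free energy of Opper and Winther [11, 12]. Its error has been studied by cumulant expansions [10], and its restriction to zero means appears as a self-consistent Gaussian approximation in [2]. To our knowledge, it was not known to be a bound for Ising ferromagnets.

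The closest earlier theorem concerns the Bethe approximation. Sudderth et al. [17] proved that it is a lower bound for a class of attractive models, and Ruozzi [14] proved this for all binary log-supermodular models. Our bound is always at least the naive mean field bound, and it can be much more accurate than the Bethe bound. For the critical Curie–Weiss model its error stays bounded, while the Bethe error diverges (Section 6).

Among other related results, Li and Risteski [8] obtain entropy lower bounds by Gaussian rounding, with a multiplicative loss. Saade et al. [15] prove spectral upper bounds for ferromagnets at high temperature. The partition function of a ferromagnet can also be approximated by a randomized algorithm [5], but that gives no inequality between entropy and correlations.

For the second question, we show that every valid cut is redundant when the model is unfrustrated. Conversely, for any frustrated sign pattern, some parameters make the lower bound fail and make a cycle inequality necessary (Theorem 9).

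## 2 Preliminaries

This section fixes notation and states the two theorems on ferromagnets that we use.

**Ising models.** For $x\in\mathbb R^p$, put

$$
Q_\theta(x)=\sum_v\theta_vx_v+\sum_{u<v}\theta_{uv}x_ux_v .
$$

The Ising model is the distribution $\exp(Q_\theta(x)-A(\theta))$ on $\{-1,1\}^p$. All pairs $u<v$ are included, and an absent edge has $\theta_{uv}=0$. The marginal polytope $\mathcal M$ consists of the vectors $\eta$ with $\eta_v=\mathbb E X_v$ and $\eta_{uv}=\mathbb E X_uX_v$ for some distribution on $\{-1,1\}^p$. The mean vector $\eta(\theta)$ of the Ising model satisfies

$$
A(\theta)=\langle\theta,\eta(\theta)\rangle+H(X). \tag{2}
$$

We write $h(m)$ for the entropy of a sign with mean $m$. For every real $y$,

$$
h(m)+ym\le\log(2\cosh y). \tag{3}
$$

**Frustration and cycle inequalities.** Add a node $0$, and set $x_0=1$, $\theta_{0v}=\theta_v$ and $\eta_{0v}=\eta_v$. The nonzero coordinates of $\theta$ are then the edges of a signed graph on $\{0,\dots,p\}$, the suspension graph. A cycle is *frustrated* if it has an odd number of negative edges. We call $\theta$ *unfrustrated* if it has no such cycle. Equivalently, flipping some of the spins makes every coordinate of $\theta$ nonnegative.

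Let $\Gamma$ be a cycle with signs $s_e$ whose product is $-1$. Every point of $\mathcal M$ satisfies the cycle inequality

$$
\sum_{e\in\Gamma}s_e\eta_e\le|\Gamma|-2. \tag{4}
$$

**Log-determinant functionals.** Let $M_1(\eta)$ be the symmetric matrix indexed by $\{0,\dots,p\}$ with unit diagonal and off-diagonal entries $\eta_{uv}$. Let $\mathcal S=\{\eta:M_1(\eta)\succ0\}$. The covariance matrix $C=C(\eta)$ has entries $C_{vv}=1-\eta_v^2$ and $C_{uv}=\eta_{uv}-\eta_u\eta_v$. It is a Schur complement of $M_1(\eta)$, so $\det C=\det M_1(\eta)$.

For an outer bound $\mathrm{OUT}\supseteq\mathcal M$, the upper bound of [18] is

$$
A(\theta)\le B(\theta):=\sup_{\eta\in\mathrm{OUT}}\Big\{\langle\theta,\eta\rangle+\tfrac12\log\det\big(C(\eta)+\tfrac13I\big)\Big\}+\tfrac p2\log\tfrac{\pi e}{2}. \tag{5}
$$

For $\eta\in\mathcal S$, define the Gaussian multi-information

$$
I_G(\eta)=\tfrac12\sum_v\log C_{vv}-\tfrac12\log\det C
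$$

and two entropy approximations,

$$
S_0(\eta)=p\log2+\tfrac12\log\det C,\qquad S(\eta)=\sum_vh(\eta_v)-I_G(\eta).
$$

The corresponding approximations to $A(\theta)$ are

$$
L_0(\theta)=\sup_{\eta\in\mathcal S}\{\langle\theta,\eta\rangle+S_0(\eta)\},\qquad
L(\theta)=\sup_{\eta\in\mathcal S}\{\langle\theta,\eta\rangle+S(\eta)\}. \tag{6}
$$

Thus $L_0$ is (5) with the 1/3 deleted and the constant chosen to be exact at $\theta=0$. It is a concave maximization problem. The objective of $L$ is the factorized expectation consistent approximation of [12]. We do not assume that it is concave. Restricting it to diagonal $C$ gives naive mean field. All of $A$, $L_0$ and $L$ are invariant under spin flips.

Put $\psi(m)=h(m)-\frac12\log(1-m^2)$, so that

$$
S(\eta)=\sum_v\psi(\eta_v)+\tfrac12\log\det C. \tag{7}
$$

The function $\psi$ is even, $\psi(0)=\log2$, and

$$
\psi'(m)=\frac m{1-m^2}-\operatorname{artanh}m\ge0\qquad(0\le m<1).
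$$

Hence $S_0\le S\le p\log 2$ and $L_0\le L$.

**Two theorems on ferromagnets.** Fix couplings $J_{uv}\ge0$ on $n$ spins. For $w\in\mathbb C^n$, let

$$
Z(w)=\sum_{x\in\{-1,1\}^n}\exp\Big(\sum_{u<v}J_{uv}x_ux_v+w\cdot x\Big),\qquad \mu_k(w)=\frac{\partial_kZ(w)}{Z(w)} .
$$

The magnetization $\mu_k$ is an odd function of $w$.

* *Lee–Yang* [7]. If $\operatorname{Re}w_v>0$ for all $v$, then $Z(w)\ne0$.
* *Ding–Song–Sun* [3, Theorem 1.1]. For $g\in\mathbb R^n$ and $b\in[0,\infty)^n$, we have $\mu_k(g+b)-\mu_k(g-b)\le\mu_k(b)-\mu_k(-b)$.

Since $\mu_k$ is odd, the second statement can be written as

$$
\mu_k(b+g)+\mu_k(b-g)\le2\mu_k(b). \tag{8}
$$

## 3 Replacing a spin by a Gaussian variable

In this section we show that one spin of a ferromagnet can be replaced by a suitably normalized Gaussian variable without increasing the partition function.

The first step strengthens the Lee–Yang theorem, which is essentially the case $b=0$ of the next lemma. We borrow the plan of the induction from [3], where a positive field at one site is written as a mixture of a zero field and an infinite field.

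**Lemma 1.** *Let $b\in[0,\infty)^n$, and suppose that $\operatorname{Re}w_v>b_v$ for all $v$. Then $\operatorname{Re}\mu_k(w)\ge\mu_k(b)$ for all $k$.*

*Proof.* We first describe the dependence on one coordinate $w_v$. With $z=e^{-2w_v}$, write

$$
Z(w)=e^{w_v}(Z^++Z^-z),\qquad \partial_kZ(w)=e^{w_v}(N^++N^-z),
$$

where $Z^\pm$ and $N^\pm$ depend only on the other coordinates. Here $Z^+$ is the partition function of the other $n-1$ spins in the fields $w_u+J_{uv}$. It is nonzero by the Lee–Yang theorem. Put $r=Z^-/Z^+$, $a=N^+/Z^+$ and $c=N^-/Z^+-ar$. Then

$$
\mu_k(w)=a+\frac{cz}{1+rz},\qquad \mu_v(w)=\frac{1-rz}{1+rz}. \tag{9}
$$

If $k=v$, then $a=1$. Otherwise $a$ is the magnetization of $k$ in that model on $n-1$ spins.

We use induction on $n$ and, for fixed $n$, on the number of positive coordinates of $b$. Suppose that $b=0$, and take $v=k$. By the Lee–Yang theorem, $1+r\zeta\neq0$ whenever $0<|\zeta|<1$, so $|r|\le1$. Hence

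$$
\operatorname{Re}\mu_k(w)=\frac{1-|rz|^2}{|1+rz|^2}\ge0=\mu_k(0).
$$

Now suppose that $b_v>0$ for some $v$. Let $a_0,c_0,r_0,z_0$ be the quantities in (9) at the real point $b$. Then $r_0>0$ and $|z|<z_0<1$. We draw three conclusions from the induction hypothesis.

First, $\operatorname{Re}a\ge a_0$. This is trivial if $k=v$. Otherwise it is the statement for $n-1$ spins with real fields $b_u+J_{uv}$.

Second, the statement with $b_v$ replaced by $0$ gives

$$
\operatorname{Re}\Big(a+\frac{c\zeta}{1+r\zeta}\Big)\ge a_0+\frac{c_0}{1+r_0}\qquad\text{for all }0<|\zeta|<1. \tag{10}
$$

Third, $|r|\le r_0$. To see this when $r\neq0$, use (10) with $k=v$ and let $\zeta\to\bar r/|r|$. This gives $(1-|r|)/(1+|r|)\ge(1-r_0)/(1+r_0)$.

Define $\lambda\in(0,1)$ and $\zeta$ by

$$
\lambda=\frac{z_0(1+r_0)}{1+r_0z_0},\qquad \frac1\zeta=\frac\lambda z-(1-\lambda)r .
$$

The last expression has modulus greater than $\lambda/z_0-(1-\lambda)r_0=1$, so $0<|\zeta|<1$. Moreover $1/\zeta+r=\lambda(1/z+r)$, that is, $z/(1+rz)=\lambda\zeta/(1+r\zeta)$. Therefore

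$$
\begin{aligned}
\operatorname{Re}\mu_k(w)&=(1-\lambda)\operatorname{Re}a+\lambda\operatorname{Re}\Big(a+\frac{c\zeta}{1+r\zeta}\Big)\\
&\ge a_0+\frac{\lambda c_0}{1+r_0}
=a_0+\frac{c_0z_0}{1+r_0z_0}=\mu_k(b).\qquad\blacksquare
\end{aligned}
$$

Next we consider the partition function as a function of the value of one spin, which is now allowed to be any real number.

**Definition 2.** A *cavity function* is a function $f(t)=e^{g_0t}Z(b+tg)$. Here $Z$ is the partition function of a ferromagnet on $n\ge0$ spins, $b,g\in[0,\infty)^n$ and $g_0\ge0$. We write

$$
\kappa=\frac{f'(0)}{f(0)},\qquad \beta=\frac12\log\frac{f(1)}{f(-1)},\qquad f_{\rm e}(t)=\frac{f(t)+f(-t)}2 .
$$

Multiplying $f$ by $e^{\gamma t}$, with $\gamma\ge0$, gives another cavity function and adds $\gamma$ to both $\kappa$ and $\beta$.

The next proof uses the product over Lee–Yang zeros, as in Newman [9]. Lemma 1 supplies an upper bound on the position of every zero.

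**Lemma 3.** *Every cavity function has the following properties.*

*(a) $\beta\le\kappa$.*

*(b) For $0\le\tau\le\kappa$, the function $s\mapsto\log f_{\rm e}(\sqrt s)-\log\cosh(\tau\sqrt s)$ is concave on $[0,\infty)$.*

*Proof.* We have $f'(t)/f(t)=g_0+\sum_kg_k\mu_k(b+tg)$. By (8),

$$
2\beta=2g_0+\int_0^1\sum_kg_k\big[\mu_k(b+tg)+\mu_k(b-tg)\big]\,dt\le2\kappa ,
$$

which proves (a).

For (b), we may assume that $\tau$, $g_0$ and all $b_v$, $g_v$ are positive. Indeed, add $\varepsilon$ to $g_0$ and to each $b_v$ and $g_v$. The new value $\kappa_\varepsilon$ is positive, since magnetizations in positive fields are nonnegative. Replace $\tau$ by $\min(\tau+\varepsilon,\kappa_\varepsilon)$. Concavity passes to the pointwise limit $\varepsilon\to0$.

Add a spin $x_0$, coupled to each $x_v$ with strength $b_v$. The partition function of this ferromagnet in the fields $(tg_0,tg)$ is $f(t)+f(-t)$. By the Lee–Yang theorem and evenness, all zeros of $f_{\rm e}$ are purely imaginary. List them with multiplicity as $\pm i\alpha_j$, where $0<\alpha_1\le\alpha_2\le\cdots$. The function $f_{\rm e}(\sqrt s)$ is entire in $s$, of order at most 1/2. Hadamard's factorization theorem gives

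$$
f_{\rm e}(\sqrt s)=f(0)\prod_j\big(1+s/\alpha_j^2\big).
$$

Since all $b_v$ are positive, $f$ has no zero on the imaginary axis. For real $y$, write $f(iy)=|f(iy)|e^{i\omega(y)}$, with $\omega$ smooth and $\omega(0)=0$. Apply Lemma 1 at $w=b+\varepsilon\mathbf 1+iyg$ and let $\varepsilon\to0$. We obtain

$$
\omega'(y)=g_0+\sum_kg_k\operatorname{Re}\mu_k(b+iyg)\ge\kappa\ge\tau .
$$

Let $\nu_j=(j-\frac12)\pi/\tau$. On $(0,\nu_j]$, the phase $\omega$ takes each of the values $\pi/2,3\pi/2,\dots,(j-\frac12)\pi$. Since $f_{\rm e}(iy)=|f(iy)|\cos\omega(y)$, it follows that $\alpha_j\le\nu_j$ for every $j\ge1$.

Finally, $\cosh(\tau\sqrt s)=\prod_j(1+s/\nu_j^2)$. Up to a constant, the function in (b) is therefore the convergent sum of the terms $\log(1+s/\alpha_j^2)-\log(1+s/\nu_j^2)$. The second derivative of the $j$th term is $(s+\nu_j^2)^{-2}-(s+\alpha_j^2)^{-2}\le0$. $\blacksquare$

For $m\in[0,1)$, call a function $q$ a *Gaussian weight for $m$* if

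$$
q(t)=\frac{e^{\psi(m)}}{\sqrt{2\pi e}}\exp\Big(-\frac D2(t^2-1)+\gamma(t-m)\Big)\quad\text{for some }D\in\mathbb R,\ \gamma\ge0. \tag{11}
$$

The condition $\gamma\ge0$ will keep the remaining fields nonnegative after a spin is replaced.

**Lemma 4.** *Let $F(t)=c_1e^{c_2t^2}f(t)$, where $c_1>0$, $c_2\in\mathbb R$ and $f$ is a cavity function. For every $m\in[0,1)$ there is a Gaussian weight $q$ for $m$ such that*

$$
\int_{\mathbb R}F(t)q(t)\,dt\le F(1)+F(-1).
$$

*Proof.* Replacing $D$ by $D+2c_2$ reduces the claim to the case $F=f$. Set

$$
\sigma^2=1-m^2,\qquad \tau=m/\sigma^2,\qquad \gamma=\max(\tau-\beta,0),\qquad \tilde f(t)=e^{\gamma t}f(t).
$$

By Lemma 3(a), $0\le\tau\le\beta+\gamma\le\kappa+\gamma$. So Lemma 3(b) applies to $\tilde f$ and $\tau$. The tangent line at $s=1$ gives a real number $D_0$ such that

$$
\tilde f_{\rm e}(t)\le\tilde f_{\rm e}(1)\,\frac{\cosh\tau t}{\cosh\tau}\,e^{D_0(t^2-1)/2}\qquad(t\in\mathbb R). \tag{12}
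$$

Take $D=D_0+\sigma^{-2}$. When $\tilde f$ is integrated against the even function $e^{-D(t^2-1)/2}$, it may be replaced by $\tilde f_{\rm e}$. Also,

$$
\int\cosh(\tau t)\,e^{-(t^2-1)/(2\sigma^2)}dt=\sqrt{2\pi\sigma^2}\;e^{(1+m^2)/(2\sigma^2)}=\sqrt{2\pi e\sigma^2}\;e^{\tau m}.
$$

Let $R=\sqrt{f(1)f(-1)}$. Then $\tilde f_{\rm e}(1)=R\cosh(\beta+\gamma)$ and $f(1)+f(-1)=2R\cosh\beta$. Since $\sigma e^{\psi(m)}=e^{h(m)}$, (12) yields

$$
\int fq\,dt\le R\,e^{h(m)+(\tau-\gamma)m}\,\frac{\cosh(\beta+\gamma)}{\cosh\tau}.
$$

If $\gamma=\tau-\beta$, the right side is $Re^{h(m)+\beta m}$. If $\gamma=0$, it is $R\cosh\beta\cdot e^{h(m)+\tau m}/\cosh\tau$. In both cases (3) bounds it by $2R\cosh\beta$. $\blacksquare$

## 4 The lower bound

We now apply Lemma 4 to each spin in turn. The scheme is modelled on Gurvits's proof of the van der Waerden inequality [4], which also treats one variable at a time within a class of functions defined by the location of their zeros. Here the class is preserved because integrating out Gaussian variables leaves a ferromagnet.

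**Theorem 5.** *If $\theta$ is unfrustrated, then for every $\eta\in\mathcal S$,*

$$
A(\theta)\;\ge\;\langle\theta,\eta\rangle+\sum_vh(\eta_v)-I_G(\eta). \tag{13}
$$

*In particular, $L_0(\theta)\le L(\theta)\le A(\theta)\le B(\theta)$.*

*Proof.* After flipping spins, we may assume that $\theta\ge0$. Write $m_v=\eta_v$ and $C=C(\eta)$, so that

$$
\langle\theta,\eta\rangle=\sum_v\theta_vm_v+\sum_{u<v}\theta_{uv}(C_{uv}+m_um_v).
$$

Replacing each $m_v$ by $|m_v|$, with $C$ fixed, does not decrease this sum and does not change $S$. So we may also assume that $m\in[0,1)^p$.

We choose Gaussian weights $q_p,q_{p-1},\dots,q_1$ for $m_p,m_{p-1},\dots,m_1$, in this order, so that the numbers

$$
Z_k=\sum_{x_1,\dots,x_k\in\{-1,1\}}\int_{\mathbb R^{p-k}}e^{Q_\theta(x)}\prod_{v>k}q_v(x_v)\,dx_{k+1}\cdots dx_p
$$

satisfy $Z_0\le Z_1\le\dots\le Z_p=e^{A(\theta)}$.

Suppose that $q_v$, with parameters $D_v$ and $\gamma_v$, has been chosen for each $v\in T=\{k+1,\dots,p\}$, and that $Z_k\le Z_p$. Let $K$ be the symmetric matrix indexed by $T$ with diagonal entries $D_v$ and off-diagonal entries $-\theta_{uv}$. Since $Z_k$ is finite, $K$ is positive definite. Its off-diagonal entries are nonpositive, so $K^{-1}$ is entrywise nonnegative. This follows from the series $K^{-1}=\epsilon\sum_{j\ge0}(I-\epsilon K)^j$ with $\epsilon>0$ small.

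For real $x_1,\dots,x_k$, the integral over the coordinates in $T$ is a positive constant times

$$
\exp\Big(Q_\theta(x_1,\dots,x_k,0,\dots,0)+\tfrac12\ell^{\top}K^{-1}\ell\Big),\qquad
\ell_v=\theta_v+\gamma_v+\sum_{u\le k}\theta_{uv}x_u .
$$

The second term in the exponent is absent if $T$ is empty. The exponent is a quadratic polynomial in $x_1,\dots,x_k$ with nonnegative coefficients.

Set $x_k=t$ and sum over $x_1,\dots,x_{k-1}\in\{-1,1\}$. The squares of these $k-1$ variables are constant. The result is therefore of the form $F(t)=c_1e^{c_2t^2}f(t)$, with $f$ a cavity function, and $Z_k=F(1)+F(-1)$. Choose $q_k$ by Lemma 4. By Tonelli's theorem, $Z_{k-1}=\int Fq_k\,dt\le Z_k$, which completes the step.

It remains to bound $Z_0$ from below. Let $Y$ be Gaussian with mean $m$, covariance $C$ and density $\phi$. Jensen's inequality gives

$$
\begin{aligned}
\log Z_0&=\log\mathbb E\,\frac{e^{Q_\theta(Y)}\prod_vq_v(Y_v)}{\phi(Y)}\\
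&\ge\langle\theta,\eta\rangle+\sum_v\mathbb E\log q_v(Y_v)+\tfrac12\log\det(2\pi eC).
\end{aligned}
$$

Since $\mathbb EY_v=m_v$ and $\mathbb EY_v^2=1$, (11) gives $\mathbb E\log q_v(Y_v)=\psi(m_v)-\frac12\log(2\pi e)$, whatever the values of $D_v$ and $\gamma_v$. By (7), the last line equals $\langle\theta,\eta\rangle+S(\eta)$. $\blacksquare$

The theorem holds at every $\eta\in\mathcal S$. It therefore covers every fixed point of the expectation consistent iteration, and a valid bound does not require finding the global maximum.

Evaluating (13) at the true mean vector gives (1). An elementary converse shows how close the two sides are.

**Corollary 6.** *Let $X$ follow an unfrustrated Ising model with covariance $C$. Write $I(X)=\sum_vH(X_v)-H(X)$, $I_G=I_G(\eta(\theta))$ and $\delta=\min_v1/(C^{-1})_{vv}$. Then*

$$
\delta\,I_G\le I(X)\le I_G,\qquad 0\le A(\theta)-L(\theta)\le\frac p2(1-\delta)\log\frac1\delta . \tag{14}
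$$

*Moreover,*

$$
1-\delta\le\max_v\mathbb E\tanh^2\Big(\theta_v+\sum_{u\ne v}\theta_{uv}X_u\Big). \tag{15}
$$

*Proof.* The inequality $I(X)\le I_G$ follows from (2) and (13).

Let $e_k$ be the residual variance in the affine least squares regression of $X_k$ on $X_{<k}=(X_1,\dots,X_{k-1})$. Then $\det C=\prod_ke_k$, so $I_G=\frac12\sum_k\log(C_{kk}/e_k)$. The number $1/(C^{-1})_{kk}$ is the residual variance in the regression on all the other coordinates. Hence $\delta\le e_k\le C_{kk}\le1$.

The chain rule and Pinsker's inequality give

$$
\begin{aligned}
I(X)=\sum_kI(X_k;X_{<k})&\ge\tfrac12\sum_k\operatorname{Var}\big(\mathbb E[X_k\mid X_{<k}]\big)\\
&\ge\tfrac12\sum_k(C_{kk}-e_k)\ge\tfrac12\sum_ke_k\log\frac{C_{kk}}{e_k}\ge\delta I_G .
\end{aligned}
$$

Testing (6) at $\eta(\theta)$ gives $A-L\le I_G-I(X)\le(1-\delta)I_G$. Since $I_G\le\frac p2\log(1/\delta)$, this proves (14).

Finally, $1/(C^{-1})_{vv}$ is at least the expected conditional variance of $X_v$ given all the other spins. The conditional mean is the hyperbolic tangent in (15), which proves (15). $\blacksquare$

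Suppose that $|\theta_v|+\sum_{u\ne v}|\theta_{uv}|\le W$ for all $v$. Then the correlation matrix determines the multi-information within a factor $\cosh^2W$, uniformly in $p$ and across phase transitions. Letting $W\to0$ shows that the constant 1/2 in (1) cannot be reduced.

Evaluating (13) at an empirical mean vector gives a statement about estimation. Kolar and Xing [6] assess their fits by the surrogate likelihood, which bounds the true likelihood from below. For unfrustrated fits we obtain a bound from above.

**Corollary 7.** *Let $\hat\eta\in\mathcal S$ be the empirical mean vector of any binary sample, and let $\ell(\theta)=\langle\theta,\hat\eta\rangle-A(\theta)$ be the average log-likelihood. For every unfrustrated $\theta$,*

$$
\langle\theta,\hat\eta\rangle-B(\theta)\;\le\;\ell(\theta)\;\le\;\langle\theta,\hat\eta\rangle-L(\theta)\;\le\;-\sum_vh(\hat\eta_v)+I_G(\hat\eta).
$$

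*Proof.* The first two inequalities follow from Theorem 5. For the last, test (6) at $\hat\eta$. $\blacksquare$

The term $-\sum_vh(\hat\eta_v)$ is the average log-likelihood of the best independent model. So no unfrustrated Ising model gains more likelihood over independence than the saturated Gaussian model gains over the diagonal one on the same data.

## 5 Cutting planes

The set $\mathcal S$ contains points that are not the moments of any binary distribution. We now show that the optimization in (6) gains nothing from these points unless the model is frustrated.

The next lemma generates binary variables with linear conditional means, as in Qaqish [13]. The point is that the variables can always be ordered so that this construction is valid.

**Lemma 8.** *Let $\Sigma\succ0$ have unit diagonal, and suppose that $K=\Sigma^{-1}$ has nonpositive off-diagonal entries. Then $\Sigma=\mathbb E\,YY^{\top}$ for some random vector $Y$ with entries in $\{-1,1\}$.*

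*Proof.* We use induction on the dimension, the case of dimension one being trivial. Since $\mathbf 1^{\top}K\mathbf 1>0$, some row $k$ of $K$ has a positive sum. The numbers $\pi_j=-K_{kj}/K_{kk}$, for $j\ne k$, are then nonnegative and sum to less than one.

Delete row and column $k$ from $\Sigma$. The inverse of the remaining matrix has entries $K_{ij}-K_{ik}K_{kj}/K_{kk}$, which are nonpositive for $i\ne j$. By induction, the remaining matrix is realized by signs $(Y_j)_{j\ne k}$.

Using fresh randomness, set $Y_k=Y_j$ with probability $\pi_j$. With the remaining probability, let $Y_k$ be an independent fair sign. For $i\ne k$ we get $\mathbb EY_kY_i=\sum_{j\ne k}\pi_j\Sigma_{ji}=\Sigma_{ki}$, because $(K\Sigma)_{ki}=0$. $\blacksquare$

**Theorem 9.** *Prescribe for each coordinate of $\theta$ whether it is positive, negative or zero, and let $\Theta$ be the set of parameters with these signs. The following are equivalent.*

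1. *The sign pattern has no frustrated cycle.*
2. *$L(\theta)\le A(\theta)$ for all $\theta\in\Theta$.*
3. *For all $\theta\in\Theta$, the supremum defining $L(\theta)$ is attained at a point of $\mathcal M$.*
4. *For all $\theta\in\Theta$, that supremum is attained at a point satisfying every cycle inequality.*

*The same equivalences hold with $L_0$ in place of $L$.*

*Proof.* Theorem 5 shows that 1 implies 2, and 3 clearly implies 4.

*1 implies 3.* We may assume that $\theta\ge0$. As in the proof of Theorem 5, we may restrict the supremum to nonnegative means. Write $\sigma_v=\sqrt{1-m_v^2}$ and $C_{uv}=\sigma_u\sigma_v\rho_{uv}$, where $\rho$ is a correlation matrix. The objective of $L$ becomes

$$
\sum_v\big(\theta_vm_v+h(m_v)\big)+\sum_{u<v}\theta_{uv}\big(m_um_v+\sigma_u\sigma_v\rho_{uv}\big)+\tfrac12\log\det\rho .
$$

This is upper semicontinuous on the compact set of pairs $(m,\rho)$ with $m\in[0,1]^p$. So it has a maximizer, at which $\rho\succ0$.

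Suppose that $m_v=1$ at this maximizer. Then $\sigma_v=0$, and changing the sign of the off-diagonal entries in row and column $v$ of $\rho$ leaves the objective unchanged. We may thus assume that $\sum_{u\ne v}\theta_{uv}\sigma_u\rho_{uv}\ge0$. Since $h$ has infinite slope at $1$, decreasing $m_v$ slightly then increases the objective, a contradiction.

Hence the supremum is attained at a point $\eta$ of the open set $\mathcal S$, with all $\eta_v\ge0$. By (7) and $\det C=\det M_1$, stationarity at this point reads

$$
\big(M_1(\eta)^{-1}\big)_{uv}=-\theta_{uv}\le0,\qquad
\big(M_1(\eta)^{-1}\big)_{0v}=-\theta_v-\psi'(\eta_v)\le0 .
$$

Lemma 8 gives signs $Y_0,\dots,Y_p$ with second moment matrix $M_1(\eta)$. The spins $X_v=Y_0Y_v$ have mean vector $\eta$, so $\eta\in\mathcal M$.

For $L_0$, the objective tends to $-\infty$ at the boundary of the bounded set $\mathcal S$, so a maximizer exists. The same argument applies without the term $\psi'$.

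*If 1 fails, then 2 and 4 fail.* Let $\Gamma$ be a frustrated cycle of length $l\ge3$, with signs $s_e$. Let $\theta^t\in\Theta$ have magnitude $t$ on $\Gamma$ and magnitude $1$ on its other nonzero coordinates. By (4), as $t\to\infty$,

$$
A(\theta^t)\le t(l-2)+O(1).
$$

Since $S_0\le S\le p\log2$, the same bound holds uniformly for both objectives in (6) at all points satisfying (4).

After flipping spins, $\Gamma$ has exactly one negative edge. Number its nodes $0,\dots,l-1$ along the cycle, so that this edge joins the last node to the first. Assign to the $j$th node the planar unit vector at angle $j\pi/l$, and assign arbitrary unit vectors to the nodes outside $\Gamma$. For their Gram matrix, the left side of (4) equals

$$
l\cos(\pi/l)\ge l-\frac{\pi^2}{2l}>l-2 .
$$

Mixing this matrix with a small multiple of the identity gives a fixed point of $\mathcal S$ that violates (4) by some $\varepsilon>0$. Thus

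$$
L(\theta^t)\ge L_0(\theta^t)\ge t(l-2+\varepsilon)-O(1).
$$

For large $t$, statements 2 and 4 fail for both functionals. $\blacksquare$

## 6 Comparison with other approximations

We compare the bounds on two examples that can be evaluated by hand.

**The smoothed relaxation.** Take three spins with $\theta_{12}=\theta_{23}=45/64$ and all other parameters zero. Consider the point with zero means and

$$
\eta_{12}=\eta_{23}=\tfrac45,\qquad\eta_{13}=\tfrac{12}{25}.
$$

The matrix $C+\frac13I$ has entries $\frac43(\frac35)^{|u-v|}$. Its inverse has off-diagonal entries $-45/64$, $-45/64$ and $0$. The point is therefore stationary for the strictly concave objective in (5), and so it is the unconstrained maximizer.

This point lies in $\mathcal S$ and is pairwise consistent. However, $\eta_{12}+\eta_{23}-\eta_{13}=28/25$, which violates (4). So when all pairs are candidate edges, as in structure learning, the relaxation (5) needs a cut even for a ferromagnetic path. By Theorem 9, this need is caused by the 1/3.

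**Mean field and Bethe.** Consider the Curie–Weiss model, with $\theta_{uv}=\xi/p$, zero fields and fixed $0<\xi\le1$. For a standard normal variable $G$,

$$
e^{A(\theta)}=2^pe^{-\xi/2}\,\mathbb E\cosh^p\big(G\sqrt{\xi/p}\big).
$$

We use the following standard estimates, obtained from this representation by Laplace's method.

* For $\xi<1$, $A=p\log2-\frac\xi2-\frac12\log(1-\xi)+o(1)$ and $\mathbb E(\sum_vX_v)^2=O(p)$.
* For $\xi=1$, $A=p\log2+\frac14\log p+O(1)$ and $\mathbb E(\sum_vX_v)^2=O(p^{3/2})$.

The mean field value is $p\log2$, since $h(m)\le\log2-m^2/2$. The Bethe optimum is attained at a fixed point of belief propagation [19]. Because $(p-2)\tanh(\xi/p)<1$, only the symmetric fixed point exists. The Bethe value is therefore

$$
p\log2+\binom p2\log\cosh(\xi/p)=p\log2+\xi^2/4+o(1).
$$

By (15), $1-\delta$ is $O(1/p)$ for $\xi<1$ and $O(p^{-1/2})$ for $\xi=1$. Together with (14), this gives the following errors.

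| Lower bound | Error for $\xi<1$ | Error for $\xi=1$ |
|---|---|---|
| Mean field | $\sum_{k\ge2}\xi^k/(2k)+o(1)$ | $\frac14\log p+O(1)$ |
| Bethe | $\sum_{k\ge3}\xi^k/(2k)+o(1)$ | $\frac14\log p+O(1)$ |
| $L$ | $O(1/p)$ | $O(1)$ |

The last row also holds for the concave program $L_0$, because $S_0=S$ at zero means.

We do not claim that $L$ always improves on the Bethe bound. The latter is exact on trees. It also remains valid for attractive couplings with fields of mixed sign [14], where Theorem 9 shows that $L$ can exceed $A$.

## 7 Conclusion

For unfrustrated Ising models, the log-determinant without its smoothing term is a lower bound on the log-partition function, even after the exact entropies of the single spins are restored. This makes the adaptive TAP approximation a one-sided estimate at every temperature, and it bounds the multi-information of a ferromagnet by its Gaussian counterpart. The optimum is attained at the moments of a binary distribution, so valid cutting planes cannot change its value. For every frustrated sign pattern, both properties fail at some parameters.

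We do not know whether a natural variational lower bound dominates both $L$ and the Bethe approximation. The tree-structured version of expectation consistent inference [12] is one candidate.
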